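# NONCONCAVE PENALIZED M-ESTIMATION: THE ORACLE PROPERTY IN TOTAL VARIATION BEYOND THE SQUARE-ROOT BARRIER

Claude

*Autonomous unpublished manuscript*

*Abstract:* The oracle property of a nonconcave penalized M-estimator usually describes a fixed number of linear contrasts. We approximate the law of the entire estimator in total variation, in a fixed-design linear model with $n$ observations, $p$ predictors and $k$ nonzero coefficients. The loss is convex with a Hölder score and is strongly convex on some interval. The errors have a smooth density and a sub-Gaussian score, as with Huber's loss and Cauchy errors. Under leverage and signal strength conditions, we obtain an Edgeworth expansion for a sparse local minimizer, uniformly over all Borel sets, and $p$ may greatly exceed $n$. For a symmetric loss, symmetric errors and a balanced design with hat matrix $(h_{ij})$, the distance from the oracle estimator to the nearest normal law has exact order $(\sum_{i,j}h_{ij}^4)^{1/2}$, provided this quantity is small and an explicit coefficient is nonzero. For incoherent designs, a corrected normal law is valid for $k=o(n^{3/4})$ under symmetry, and the exponent is sharp. Without symmetry, $k^3\log n=o(n^2)$ suffices if the design is also centered or contains an intercept.

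*Key words and phrases:* Brascamp–Lieb inequality, Edgeworth expansion, leverage, oracle property, robust estimation, total variation, variable selection.

## 1. Introduction

Regression data often combine many candidate predictors with heavy-tailed noise. A robust loss with a nonconcave penalty addresses both difficulties. Its usual justification is the oracle property of Fan and Li (2001) and Fan and Peng (2004): the zero coefficients are found, and the others are estimated as if the true submodel had been given.

Li, Peng and Zhu (2011, Theorem 2) stated this property for convex losses and a diverging number $p$ of predictors. They require $p^2/n\to0$ and a regularization parameter $\lambda\gg\sqrt{p/n}$, and they obtain asymptotic normality for a fixed number of contrasts. Their leverage condition (C5), read literally, keeps the number $k$ of nonzero coefficients bounded. Later work admits $p\gg n$. For random designs, Loh (2017) and Pan, Sun and Zhou (2021) show that penalized robust estimators equal the oracle estimator when $n\gtrsim\max(k^2,k\log p)$. Chatterjee and Lahiri (2013) give rates of convergence to the oracle distribution for finitely many contrasts of the adaptive LASSO.

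The law of the oracle estimator is itself only partly understood. Huber (1973) began the study of contrasts in growing dimension. Portnoy (1985) and Mammen (1989) proved their normality for $k$ up to $n^{2/3}$, apart from logarithms; Gauss and Nagler (2024) give a recent account. Lei, Bickel and El Karoui (2018) and Louart (2026) treat single coordinates or contrasts with $k$ proportional to $n$, for strongly convex losses.

Simultaneous inference concerns the whole vector, and here the known range is much smaller. For smooth M-estimators with i.i.d. data, Shao and Zhang (2022) obtain the error $k^{9/4}/\sqrt n$ over convex sets; see also Cai, Yang and Zhang (2026). For linear statistics, which include least squares, the entropy bound of Bubeck and Ganguly (2018) is at best of order $k^2/n$. We know of no published normal approximation for the whole robust regression estimator, with a general fixed design, that passes $k=\sqrt n$.

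We strengthen the oracle theorem of Li, Peng and Zhu in three ways.

1. The approximation holds for all Borel sets at once, and its leading error term is identified for each design.
2. The range extends beyond $\sqrt n$. Under symmetry, the classical normal law is valid for every balanced design when $k=o(n^{2/3})$. After a covariance correction, incoherent designs allow $k=o(n^{3/4})$. Both exponents are sharp unless explicit coefficients vanish.
3. Under symmetry, $\lambda$ and the smallest nonzero coefficient may have order $\sqrt{\log p/n}$ throughout this range.

In return, we assume more about the loss and the errors. The error density is smooth, the score is sub-Gaussian, and the least absolute deviation and quantile losses are excluded. The penalty is constant for large arguments, as SCAD is.

The proof starts from the saddlepoint representation of the density of an M-estimator, as in Field (1982) and Almudevar, Field and Robinson (2000). Katsevich (2025) studies such integrals in high dimensions for sums of i.i.d. vectors. We localize the integral by the Brascamp–Lieb inequality, following Ball's (1989) use of it for Fourier integrals. We then evaluate it by Gaussian concentration, along a contour chosen to remove the leading oscillation.

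Section 2 defines the estimators and states the two theorems. Section 3 applies them to three classes of designs, and Section 4 lists what remains open. Proofs are in the Appendix.

## 2. Nonconcave Penalized M-estimation

### 2.1. M-estimation

Let
$$y_i=\mathbf x_i^T\beta_0+e_i,\qquad 1\le i\le n,$$
where the $\mathbf x_i\in\mathbb R^p$ are nonrandom and the $e_i$ are i.i.d. copies of $e$. The design, $\beta_0$, $p$ and $k\ge1$ may depend on $n$. The law of $e$ and the convex loss $\rho$ are fixed. Put $\psi=\rho'$, $\gamma=E\psi'(e)$ and $\sigma^2=E\psi^2(e)$.

Write $\beta_0=(\beta_{I0}^T,\mathbf 0^T)^T$ with $\beta_{I0}\in\mathbb R^k$. Let $\mathbf x_{1i}$ contain the first $k$ entries of $\mathbf x_i$, and suppose that $S_1=\sum_i\mathbf x_{1i}\mathbf x_{1i}^T$ is invertible. The oracle estimator is $\hat\beta^o=(\hat\beta_I^{oT},\mathbf 0^T)^T$, where $\hat\beta^o_I$ minimizes $\sum_i\rho(y_i-\mathbf x_{1i}^Tb)$. Its standardized error is
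$$T=(\gamma/\sigma)S_1^{1/2}(\hat\beta_I^o-\beta_{I0}).$$

The design enters through
$$w_i=S_1^{-1/2}\mathbf x_{1i},\qquad h_{ij}=w_i^Tw_j,\qquad h_i=h_{ii},\qquad h=\max_ih_i,$$
$$d=\sum_ih_iw_i,\qquad D=\sum_ih_iw_iw_i^T .$$

### 2.2. Penalized M-estimation

The penalized criterion is
$$Q_n(b)=\sum_{i=1}^n\rho(y_i-\mathbf x_i^Tb)+n\sum_{j=1}^pp_\lambda(|b_j|).\tag{2.1}$$
Given an initial estimator $\tilde\beta$, the one-step method of Zou and Li (2008) minimizes the convex function
$$\sum_{i=1}^n\rho(y_i-\mathbf x_i^Tb)+n\sum_{j=1}^pp'_\lambda(|\tilde\beta_j|)|b_j|.\tag{2.2}$$

### 2.3. Asymptotic properties

We treat two cases together: $r=1$ is the general case, and $r=2$ is the case in which $\rho$ and the error density are even. Define nonnegative numbers $\Delta_r$ and $\varepsilon_r$ by
$$\Delta_r^2=\sum_{i,j}h_{ij}^{r+2},\qquad \varepsilon_1^2=h^2k+\sum_i(w_i^Td)^4,\qquad \varepsilon_2^2=h^4k .$$
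The first sum is the squared norm of $\sum_iw_i^{\otimes(r+2)}$. The letters $c,C$ denote positive constants depending only on $\rho$, the error law and the constants in the stated conditions.

**(C1)** $\psi$ is nondecreasing and locally absolutely continuous, and $|\psi(y+t)-\psi(y)|\le C(|t|^\nu+|t|)$ for some $\nu\in(0,1]$. Moreover $\psi'\ge c$ almost everywhere on an interval $\mathcal I$ with $P(e\in\mathcal I)>0$.

**(C2)** $E\psi(e)=0$. The error has a density $f$ with $2r+1$ continuous derivatives, and $\int e^{c\psi^2}|f^{(j)}|<\infty$ for $0\le j\le2r+1$.

**(C3)** Each of $h\log n$, $h^{r+1}k$ and $\Delta_r+\varepsilon_r$ is at most $c_0$, a sufficiently small constant depending only on $\rho$ and $f$.

Condition (C1) covers Huber's loss, the $L_q$ losses with $1<q\le2$, and the log-cosh and expectile losses. If $\psi$ is bounded, (C2) requires no moment of $e$. Huber's loss with Cauchy, Student or centered normal mixture errors satisfies (C1) and (C2) with $r=2$.

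Let $\psi_*(t)=\sigma^{-1}\psi(e-\sigma t/\gamma)$, and let $\kappa_j(t)$ be its $j$th cumulant. Put
$$\mu_1=\tfrac12\{\kappa_1''(0)+\kappa_2'(0)\},\qquad \mu_2=\tfrac12\kappa_1'''(0)+\tfrac34\kappa_2''(0)+\tfrac13\kappa_3'(0).$$
Let $\omega_r$ be the coefficient of $t^{r+2}$ in the Taylor expansion of $\log E\exp\{t\psi_*(t)\}$. For least squares, $\mu_1=\mu_2=0$, while $6\omega_1$ and $24\omega_2$ are the skewness and the excess kurtosis of $e$.

The corrected error is
$$U=T-\mu_1d\quad(r=1),\qquad U=(I+\mu_2D)^{-1}T\quad(r=2).\tag{2.3}$$
Bias and variance corrections of this order go back to the formal expansions of Huber (1973). Finally, put
$$\mathcal H_r(\xi)=\sum_iH_{r+2}(w_i^T\xi;h_i),$$
where $H_3(t;u)=t^3-3ut$ and $H_4(t;u)=t^4-6ut^2+3u^2$. Let $\phi$ be the $N(0,I_k)$ density, and let $d_{TV}$ denote total variation distance.

**Theorem 1.** *Under* (C1)–(C3),
$$\sup_{A\ \mathrm{Borel}}\Big|P(U\in A)-\int_A\{1+\omega_r\mathcal H_r(\xi)\}\phi(\xi)\,d\xi\Big|\le C(\Delta_r^2+\varepsilon_r).\tag{2.4}$$
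*Consequently,*
$$d_{TV}\{U,N(0,I_k)\}\le C(\Delta_r+\varepsilon_r),\tag{2.5}$$
*and every normal law $\mathcal N$ on $\mathbb R^k$ satisfies*
$$d_{TV}(U,\mathcal N)\ge c|\omega_r|\Delta_r-C(\Delta_r^2+\varepsilon_r).\tag{2.6}$$

Variable selection needs three more conditions.

**(C4)** $\sum_ix_{ij}^2\le Cn$ for $j>k$, and the diagonal entries of $S_1^{-1}$ are at most $C/n$.

**(C5)** $p_\lambda$ is nondecreasing and continuously differentiable on $[0,\infty)$, and $p_\lambda(0)=0$. Also $p'_\lambda\ge\lambda/2$ on $[0,\lambda/2]$, and $p_\lambda'=0$ on $[a\lambda,\infty)$ for some $a\ge1$.

**(C6)** $\min_{j\le k}|\beta_{0j}|\ge(a+1)\lambda$. If $r=1$, then also $n\lambda^2\ge C_1hk$ for a sufficiently large constant $C_1$.

SCAD and the minimax concave penalty satisfy (C5). Nothing is assumed about correlations between active and inactive predictors. Put
$$\pi_n=C\{\Delta_r^2+\varepsilon_r+p\exp(-cn\lambda^2)\}.$$

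**Theorem 2.** (Oracle property in total variation) *Assume* (C1)–(C6). *With probability at least $1-\pi_n$, the oracle estimator is a strict local minimizer of* (2.1), *and it is the unique minimizer of* (2.2) *for every $\tilde\beta$ with $\|\tilde\beta-\beta_0\|_\infty\le\lambda/2$.*

*Let $\hat\beta=(\hat\beta_I^T,\hat\beta_{II}^T)^T$ be this local minimizer, defined arbitrarily on the exceptional event. Alternatively, let it minimize* (2.2), *and add $P(\|\tilde\beta-\beta_0\|_\infty>\lambda/2)$ to $\pi_n$. Then the following hold.*

(i) (Sparsity) $P(\hat\beta_{II}=\mathbf 0)\ge1-\pi_n$.

(ii) (Normal approximation) *Define $\hat U$ as in* (2.3), *with $\hat\beta_I$ in place of $\hat\beta_I^o$. Then* (2.4)–(2.6) *hold for $\hat U$ with an additional error $\pi_n$. In particular,*
$$d_{TV}\{\hat U,N(0,I_k)\}\le C\Delta_r+\pi_n .$$

Total variation cannot increase under a measurable map. Hence the last bound covers any number of contrasts, the Wald statistic with $k$ degrees of freedom, and maxima of coordinates, all jointly.

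The theorem does not construct $\tilde\beta$ when $p>n$. Suppose instead that the full design satisfies (C3) and (C4), with its own $\Delta_r+\varepsilon_r$ tending to zero, and that $p\to\infty$. For $r=2$, Theorem 1 then shows that the unpenalized M-estimator is an admissible $\tilde\beta$ with $\lambda=C\sqrt{\log p/n}$.

## 3. Three Classes of Designs

Assume (C1) and (C2) in this section. The statements concern the oracle estimator. Under (C4)–(C6), Theorem 2 transfers them to $\hat\beta$ with an additional error $\pi_n$.

**Corollary 1.** (Arbitrary designs) *If $h\log n\le c_0$, then $d_{TV}\{T,N(0,I_k)\}\le C(h^rk)^{1/2}$.*

Call a design *balanced* if $h\le Ck/n$. For such designs the bound is $Ck/\sqrt n$ in general and $Ck^{3/2}/n$ under symmetry.

**Corollary 2.** (Balanced designs) *Let $r=2$, let the design be balanced, and let $\Delta_2$ be below a sufficiently small constant.*

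(i) *Condition* (C3) *holds, and $d_{TV}\{U,N(0,I_k)\}\le C\Delta_2$.*

(ii) *If $\omega_2\ne0$, then $d_{TV}(T,\mathcal N)\ge c\Delta_2\ge ck^2/n^{3/2}$ for every normal law $\mathcal N$.*

(iii) *If $\mu_2\ne0$ and $\Delta_2\to0$, then $d_{TV}\{T,N(0,I_k)\}\to0$ if and only if $k^3/n^2\to0$.*

Call a design *incoherent* if
$$\max_{i,j}|h_{ij}-(k/n)1\{i=j\}|\le C\sqrt{k\log n}/n .$$
For $k\ge\log n$, a design with i.i.d. centered Gaussian rows has this property with probability tending to one. This follows by polarization, because a quadratic form of its hat matrix at a fixed unit vector has the Beta$(k/2,(n-k)/2)$ law.

**Corollary 3.** (Incoherent designs) *For incoherent designs,* (C3) *eventually holds and $\Delta_r+\varepsilon_r\to0$, so that $d_{TV}\{U,N(0,I_k)\}\to0$, in each of the following cases.*

(i) *$r=2$ and $k^4/n^3\to0$.*

(ii) *$r=1$, $k^3\log n/n^2\to0$, and the vector of ones is orthogonal to, or contained in, the span of the active columns.*

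To see that (i) is sharp, take an incoherent design with $k\sim c'n^{3/4}$ for a small $c'>0$. It is balanced, and $\Delta_2$ is small. If $\omega_2\neq0$, Corollary 2(ii) shows that no sequence of normal laws approximates $T$ in total variation.

## 4. Concluding Remarks

Under the conditions above, the error of the normal approximation is governed by a power sum of the entries of the hat matrix. For symmetric problems and incoherent designs, the classical covariance is adequate below $k=n^{2/3}$, and the corrected covariance is adequate below $k=n^{3/4}$.

The lower bound (2.6) is proved only when $\Delta_r$ is small. Losses with a discontinuous score are not covered. Theorem 2 concerns a local minimizer and the one-step estimator, and makes no claim about the global minimizer of (2.1).

## Appendix

After rescaling $e$ and $\psi$, we may assume that $\gamma=\sigma=1$. Then $T$ minimizes
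$$\mathcal L(b)=\sum_i\rho(e_i-w_i\cdot b).$$
The dot product is bilinear, also for complex vectors, and $|\cdot|$ is the Euclidean norm. We drop the subscript $r$ from $\Delta,\varepsilon,\omega,\mathcal H$. We use repeatedly that
$$\sum_iw_iw_i^T=I,\quad\sum_ih_i=k,\quad\sum_jh_{ij}^2=h_i,\quad|d|^2\le hk,\quad\|D\|\le h,\quad h\ge1/n .$$

A small constant $\eta$ and a large constant $L$ are chosen below, in that order, and $c_0$ is chosen last. By (C3), a factor $n^Ce^{Ch^rk}$ can then be absorbed into $e^{-c/h}$. Since $\varepsilon\ge h^2$, we also have $e^{-c/h}\le C\varepsilon^2$.

### A.1. Two inequalities and a local expansion

The geometric Brascamp–Lieb inequality (Ball (1989)) states that
$$\int\prod_ig_i(v_i\cdot b)^{c_i}\,db\le\prod_i\Big(\int g_i\Big)^{c_i}$$
for $g_i\ge0$, unit vectors $v_i$ and $c_i>0$ with $\sum_i c_iv_iv_i^T=I$. Applying it in $\theta$ and then in $b$ gives
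$$\frac1{(2\pi)^k}\iint\prod_ie^{V_i(w_i\cdot b,\,w_i\cdot\theta)}\,db\,d\theta\le\prod_i\Big\{\frac1{2\pi h_i}\iint e^{V_i(t,s)/h_i}\,dt\,ds\Big\}^{h_i},\tag{A.1}$$
where the products run over the indices with $h_i>0$.

The next lemma is a second-order concentration bound of the kind used by Bobkov, Chistyakov and Götze (2017).

**Lemma 1.** *Let $R$ be a complex $C^2$ function of a standard Gaussian vector. Suppose that its real and imaginary parts have Hessians of operator norm at most $1/4$, and that $E|\nabla R|^2\le\delta^2\le1$. Then $R^\circ=R-ER$ satisfies*
$$Ee^{2\operatorname{Re}R^\circ}\le C,\qquad E|e^{R^\circ}-1-R^\circ|\le C\delta^2 .$$

**Proof.** Let $X$ be real with Hessian norm at most $1/2$, and let $m$ be the Gaussian measure tilted by $e^X$. The logarithmic Sobolev and transportation inequalities (Ledoux (2001)) give
$$W_2^2\le2\,\mathrm{KL}\le E_m|\nabla X|^2,$$
where $W_2$ and KL are the Wasserstein distance and relative entropy of $m$ from the Gaussian measure. Also $(E_m|\nabla X|^2)^{1/2}\le(E|\nabla X|^2)^{1/2}+W_2/2$. Hence $\mathrm{KL}\le2E|\nabla X|^2$.

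Apply this to $sX$ for $0<s\le1$. Herbst's identity gives
$$\log Ee^{X-EX}=\int_0^1\mathrm{KL}(s)s^{-2}\,ds\le2E|\nabla X|^2.$$
Now take $X=\pm2\operatorname{Re}R$ and $X=\pm2\operatorname{Im}R$, and use
$$|e^z-1-z|\le2\{\cosh(2\operatorname{Re}z)+\cosh(2\operatorname{Im}z)-2\}.\qquad\square$$

For real $t$ and complex $z$, put
$$M_0(t,z)=Ee^{z\psi(e-t)},\qquad N_0(t,z)=E\psi'(e-t)e^{z\psi(e-t)}.$$
By (C1), $|\psi(y-t)|\le|\psi(y)|+C(1+|t|)$. By (C2) and integration by parts,
$$\partial_t^jM_0=\int e^{z\psi(y-t)}f^{(j)}(y)\,dy\quad(j\le2r+1),$$
$$N_0=-\int\frac{e^{z\psi(y-t)}-1}{z}f'(y)\,dy=-\frac{\partial_tM_0}z .$$
Each of $|M_0|$ and $|N_0|$ is bounded by its value at $\operatorname{Re}z$. Therefore
$$|M_0(t,z)|+|N_0(t,z)|\le\exp[C\{1+t^2+(\operatorname{Re}z)^2\}].\tag{A.2}$$

Near the origin, let $K=\log M_0$ and $\Lambda=N_0/M_0=-\partial_t(K/z)$. The function $K/z$ is of class $C^{2r+1}$. If $r=2$, it is odd in $(t,z)$. With $l=|(t,z)|$, Taylor's formula gives
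$$K=-tz+\tfrac12z^2+zq(t,z)+O(l^{2r+2}),\qquad\Lambda=1-\partial_tq(t,z)+O(l^{2r}).\tag{A.3}$$
The gradients of the two remainders are $O(l^{2r+1})$ and $O(l^{2r-1})$, and
$$q(t,z)=\sum_{j=0}^{r+1}q_jt^{r+1-j}z^j,\qquad q_j=\frac{\kappa_{j+1}^{(r+1-j)}(0)}{(j+1)!\,(r+1-j)!},\qquad q(1,1)=\omega .$$

Put $P_u=zq-u\,\partial_tq$. Suppose that $t,s$ are independent $N(0,u)$ variables and $z=t+\mathrm is$. Then $Et^2=Etz=u$ and $Ez^2=0$. Write ${:}zq{:}$ for the Wick polynomial, which is the projection of $zq$ on the Gaussian chaos of order $r+2$ (Janson (1997)). Expanding each monomial by Wick's rule gives
$$P_u(t,z)={:}zq{:}+\begin{cases}u\mu_1z,&r=1,\\ u\{\mu'(tz-u)+\mu''z^2\},&r=2.\end{cases}\tag{A.4}$$
For $r=1$ we have used $\mu_1=q_0+q_1$. For $r=2$, the coefficients are $\mu'=3q_0+2q_1$ and $\mu''=q_1+2q_2$, so that $\mu'+\mu''=\mu_2$. In both cases $EP_u=0$.

### A.2. The density of an auxiliary estimator

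Let $B$ be an even convex $C^2$ function that vanishes on $[-\eta,\eta]$, with $B''\le L$ and $|B'(t)|\ge L|t|/2$ for $|t|\ge3\eta$. Let $\tau=n^{-10/\nu}$, and let $Z\sim N(0,I_k)$ be independent of the errors. Define $\tilde T$ as the minimizer of
$$\tilde{\mathcal L}(b)-\tau Z\cdot b,\qquad \tilde{\mathcal L}(b)=\mathcal L(b)+\sum_iB(w_i\cdot b).$$
It exists because $\tilde{\mathcal L}$ is superlinear. It is almost surely unique because the convex conjugate of $\tilde{\mathcal L}$ is differentiable almost everywhere.

Put $\Psi_i(t)=\psi(e_i-t)-B'(t)$, $\tilde\Psi=(\Psi_i(w_i\cdot\tilde T))_{i\le n}$ and $t_i=w_i\cdot b$. Let $W$ have rows $w_i^T$, and let $W_S$ consist of the rows indexed by $S$.

The image of Lebesgue measure under the inverse of $\nabla\tilde{\mathcal L}$ is the Monge–Ampère measure of $\tilde{\mathcal L}$. Its density is
$$\sum_{|S|=k}(\det W_S)^2\prod_{i\in S}\{-\Psi_i'(t_i)\}.$$
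For smooth losses, this follows from change of variables and the Cauchy–Binet formula. The general case follows by mollification. Indeed, Monge–Ampère measures converge weakly under locally uniform convergence, and each product converges in $L^1_{\rm loc}$ in the coordinates $(t_i)_{i\in S}$.

For any real vector $\zeta_0$, the density of $\tau Z$ at $v$ equals
$$(2\pi)^{-k}\int\exp(\zeta\cdot v+\tau^2\zeta\cdot\zeta/2)\,d\theta,\qquad\zeta=\zeta_0+\mathrm i\theta.$$
Use this at $v=\sum_i\Psi_i(t_i)w_i$, allowing $\zeta_0$ to depend on $b$, and average over the independent errors. For $\alpha\in\mathbb R^n$ and Borel $g\ge0$, we obtain
$$E\{e^{\alpha\cdot\tilde\Psi}g(\tilde T)\}=(2\pi)^{-k}\int g(b)\Big\{\int J_\alpha\,d\theta\Big\}db,\tag{A.5}$$
where, with $z_i=w_i\cdot\zeta$,
$$J_\alpha=e^{\tau^2\zeta\cdot\zeta/2}\sum_{|S|=k}(\det W_S)^2\prod_{i\in S}N(t_i,z_i+\alpha_i)\prod_{i\notin S}M(t_i,z_i+\alpha_i),$$
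$$M=e^{-zB'(t)}M_0,\qquad N=e^{-zB'(t)}\{N_0+B''(t)M_0\}.$$

We specify the contour by a parametrization in $(\xi,\vartheta)\in\mathbb R^{2k}$:
$$\begin{array}{lll}b=\xi+\mu_1d,&\zeta=\xi+\mathrm i\vartheta,&r=1,\\ b=(I+\mu_2D)\xi,&\zeta=(I-\mu''D)(\xi+\mathrm i\vartheta),&r=2.\end{array}\tag{A.6}$$
Let $\Phi_\alpha$ be $J_\alpha e^{(|\xi|^2+|\vartheta|^2)/2}$ multiplied by the constant Jacobian of $(\xi,\vartheta)\mapsto(b,\theta)$. From now on, $(\xi,\vartheta)$ is a standard Gaussian vector.

Define $\tilde U$ from $\tilde T$ by (2.3). By (A.5), its density with respect to $N(0,I_k)$ is $E(\Phi_0\mid\xi)$, and
$$E\Phi_\alpha=Ee^{\alpha\cdot\tilde\Psi},\qquad E\Phi_0=1.\tag{A.7}$$
The next lemma includes the required absolute integrability.

### A.3. Localization

Put $s_i=w_i\cdot\theta$. Let $\mathcal G$ be the set on which $|t_i|$, $|s_i|$ and $|\operatorname{Re}z_i-t_i|$ are at most $\eta/4$ for every $i$.

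**Lemma 2.** *For all $\alpha\in\mathbb R^n$,*
$$E|\Phi_\alpha|\le e^{C|\alpha|^2+Ch^rk},\qquad E|\Phi_\alpha|1_{\mathcal G^c}\le e^{C|\alpha|^2-c/h}.$$

**Proof.** *Step 1: an envelope for one observation.* Let $\mathcal S=[-\eta,\eta]^2$. For $0\le u\le h$, put
$$V_u(t,s)=\begin{cases}-\frac12(t^2+s^2)+\operatorname{Re}P_u(t,t+\mathrm is)+C(t^2+s^2+u)^{r+1},&(t,s)\in\mathcal S,\\-c_2(1+t^2),&(t,s)\notin\mathcal S.\end{cases}$$
Here $c_2>0$ is small, and the constant $C$ in the first line does not depend on $\eta$.

We claim that for all real $t,s,x$ there are $m,m'>0$ such that, at $z=t+x+\mathrm is$,
$$|M|\le m,\qquad|N|\le mm',\qquad\log m+u(m'-1)\le V_u(t,s)+Cx^2.\tag{A.8}$$

Note that $\operatorname{Re}(-tz+z^2/2)=(x^2-t^2-s^2)/2$. Choose $\eta_0$ so that (A.3) holds for $|t|,|s|,|x|\le\eta_0$ and gives there
$$\operatorname{Re}K\le-(t^2+s^2)/4+Cx^2.\tag{A.9}$$
By (C1), the law of $\psi(e)$ has a nonzero absolutely continuous part. Hence $\sup_{|s|\ge\eta_0}|M_0(0,\mathrm is)|<1$. Also $|M_0(t,z)-M_0(0,\mathrm is)|\le C(|t|+|x|)$ for small $t,x$, uniformly in $s$. Take $\eta\le\eta_0/3$ so small that $|M_0|\le1-c$ whenever $|t|,|x|\le\eta$ and $|s|\ge\eta_0$.

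If $|x|\ge\max(\eta,|t|)/2$, then (A.2) and $|B'(t)|\le L|t|$ bound $|M|+|N|$ by $e^{Cx^2}$. In this range $V_u\ge-Cx^2$, so (A.8) holds with $m'=1$. For smaller $|x|$ there are four cases.

* If $|t|\ge3\eta$, then $(t+x)B'(t)\ge Lt^2/4$. By (A.2), $|M|+|N|\le e^{-1-t^2}$ when $L$ is large.
* If $\eta<|t|<3\eta$, then $(t+x)B'(t)\ge0$. By (A.9) at $s=0$, we have $|M|\le e^{-t^2/4+Cx^2}$. Also $|N|\le C$.
* If $|t|\le\eta<|s|$, then (A.9) and the choice of $\eta$ give $|M|\le e^{-c+Cx^2}$. Again $|N|\le C$.
* If $(t,s)\in\mathcal S$, take $m=|M_0|$ and $m'=|\Lambda|=1-\operatorname{Re}\partial_tq+O(l^{2r})$. By Young's inequality, replacing $z$ by $t+\mathrm is$ in $P_u$ costs at most $C\{x^2+(t^2+s^2+u)^{r+1}\}$. Now apply (A.3).

In the first three cases $m'\le C$, and $u(m'-1)\le Ch$ is absorbed by taking $c_0$ small. This proves (A.8).

*Step 2: integration.* The Cauchy–Binet formula and $\log y\le y-1$ give
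$$\sum_S(\det W_S)^2\prod_{i\in S}m_i'=\det\Big(\sum_im'_iw_iw_i^T\Big)\le\exp\sum_ih_i(m_i'-1).$$
Apply (A.8) with $u=h_i$ and $x=\alpha_i+\operatorname{Re}z_i-t_i$. By (A.6), $|\operatorname{Re}\zeta-b|^2\le C(h^rk+h^2|b|^2)$. Therefore
$$|J_\alpha|\le e^{C|\alpha|^2+Ch^rk}\prod_i\exp\{V_{h_i}(t_i,s_i)+Ch^2t_i^2-\tau^2s_i^2/2\}.\tag{A.10}$$
An index with $h_i=0$ contributes the factor 1 to this product.

Call $i$ *far* if $(t_i,s_i)\notin\mathcal S$, and let $n_{\rm far}$ be the number of far indices. Set $(\bar t_i,\bar s_i)=(0,0)$ for far indices, and $(\bar t_i,\bar s_i)=(t_i,s_i)$ for the others. We show that, for $\ell,\ell'\in\mathbb R^n$,
$$E|\Phi_\alpha|\exp(\ell\cdot\bar t+\ell'\cdot\bar s+c_2n_{\rm far}/2)\le\exp(C|\alpha|^2+Ch^rk+|\ell|^2+|\ell'|^2).\tag{A.11}$$

Apply (A.1) to (A.10) with these weights, and consider one factor, with $u=h_i$. Its integral outside $\mathcal S$ contributes at most $C\tau^{-1}e^{-c_2/(2u)}\le h^r$.

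Inside $\mathcal S$, substitute $(t,s)=\sqrt u(g_1,g_2)$, where $g=(g_1,g_2)$ is standard normal. Apart from the linear weight, the remaining exponent is at most
$$X=u^{r/2}\operatorname{Re}P_1(g_1,g_1+\mathrm ig_2)+Cu^r(1+|g|^2)^{r+1}+Ch^2g_1^2 .$$
By (A.4), $EX\le Ch^r$. On $\mathcal S$ we have $|X|\le1+|g|^2/8$, provided $\eta$ and $c_0$ are small. Since $1+2X+2X^2\ge0$ everywhere,
$$Ee^{2X}1_{\mathcal S}\le E\{1+2X+2X^2e^{2+|g|^2/4}\}\le1+Ch^r .$$
By the Cauchy–Schwarz inequality, the expression in braces in (A.1) is at most $\exp\{Ch^r+(\ell_i^2+\ell_i'^2)/u\}$. Raising this to the power $h_i$ and multiplying proves (A.11). The first assertion of the lemma follows.

*Step 3: covering $\mathcal G^c$.* If $r=1$, then $|\operatorname{Re}z_j-t_j|\le Ch\sqrt k\le\eta/4$ everywhere. If $r=2$, then $\operatorname{Re}z_j-t_j=v_j\cdot b$ for a vector with $|v_j|^2\le Ch^3\le h$. Let $\mathcal V$ consist of the $w_j$ and, if $r=2$, the $v_j$.

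Suppose that $n_{\rm far}\le1/(2h)$ and that
$$\Big|\sum_i(v\cdot w_i)\bar t_i\Big|\le\eta/8,\qquad\Big|\sum_i(v\cdot w_i)\bar s_i\Big|\le\eta/8\qquad(v\in\mathcal V).\tag{A.12}$$
Since $t_j=\sum_ih_{ij}t_i$ and $|h_{ij}|\le h$, we get $\max_j|t_j|\le\eta/8+\frac12\max_j|t_j|$. The same holds for $s$. Thus both maxima are at most $\eta/4$, no index is far, and the point lies in $\mathcal G$.

By (A.11), the region $n_{\rm far}>1/(2h)$ contributes at most $\exp\{C|\alpha|^2+Ch^rk-c_2/(4h)\}$. For a violation of (A.12), take $\ell_i$ or $\ell'_i$ equal to $\pm\eta(v\cdot w_i)/(16h)$. The corresponding region contributes at most $\exp\{C|\alpha|^2+Ch^rk-\eta^2/(256h)\}$. There are at most $8n+1$ regions, so (C3) gives the second assertion. $\square$

### A.4. The main term

Put $t_i^0=w_i\cdot\xi$, $\zeta^0=\xi+\mathrm i\vartheta$, $z_i^0=w_i\cdot\zeta^0$, and
$$Y=\sum_i{:}z_i^0q(t_i^0,z_i^0){:}\,.$$
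The pairs $(w_i\cdot\xi,w_i\cdot\vartheta)$ have cross-covariances $h_{ij}I_2$, and $Y$ lies in the chaos of order $r+2$. The standard rules for Wick products give
$$E|\nabla Y|^2=(r+2)E|Y|^2\le C\Delta^2,\qquad E(Y\mid\xi)=\omega\mathcal H(\xi),\qquad E\mathcal H^2=(r+2)!\,\Delta^2.\tag{A.13}$$

**Lemma 3.** *We have $E|\Phi_0-1-Y|\le C(\Delta^2+\varepsilon)$. If $r=2$ and $\max_i|\alpha_i|\le\eta/4$, then also $E|\Phi_\alpha|\le Ce^{C|\alpha|^2}$.*

**Proof.** *Step 1: a global exponent.* Let $\chi$ be a smooth radial cutoff on $\mathbb R\times\mathbb C$ that equals 1 for $l\le\eta$ and 0 for $l\ge2\eta$, with $j$th derivatives $O(\eta^{-j})$. Put
$$F=\chi\,(K+tz-z^2/2),\qquad G=\chi\,(\Lambda-1).$$
By (A.3), $|\nabla^2F|+|G|\le C\eta$, $|\nabla G|\le C$ and $|\nabla^2G|\le C/\eta$, with $C$ independent of $\eta$.

Write $z_i^\alpha=z_i+\alpha_i$ and $\Gamma_\alpha=\sum_iG(t_i,z_i^\alpha)w_iw_i^T$. Then $\|\Gamma_\alpha\|\le\sup|G|\le1/2$. Define
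$$\begin{aligned}R_\alpha={}&\text{const}+\tfrac12(|\xi|^2+|\vartheta|^2)+\tfrac12\tau^2\zeta\cdot\zeta\\&+\sum_i\{-t_iz_i^\alpha+\tfrac12(z_i^\alpha)^2+F(t_i,z_i^\alpha)\}+\operatorname{tr}\log(I+\Gamma_\alpha),\end{aligned}$$
where the constant is the logarithm of the Jacobian. If $\max_i|\alpha_i|\le\eta/4$, the Cauchy–Binet formula shows that $\Phi_\alpha=e^{R_\alpha}$ on $\mathcal G$.

The row sums of $(h_{ij}^2)$ are at most $h$. Hence $\|\sum_ig_iw_iw_i^T\|_F^2\le h\sum_i|g_i|^2$ for complex $g_i$. It follows that the trace term has Hessian norm at most $Ch/\eta$ in the variables $(t_i,z_i^\alpha)_{i\le n}$.

The linear part of the map $(\xi,\vartheta)\mapsto(t_i,z_i)_{i\le n}$ has norm at most $C$. Moreover,
$$\tfrac12(|\xi|^2+|\vartheta|^2)=\xi\cdot\zeta^0-\tfrac12\zeta^0\cdot\zeta^0,\tag{A.14}$$
so the quadratic terms of $R_0$ together have Hessian $O(h)$. Thus $R_0$ has Hessian norm at most $C(\eta+h/\eta)\le1/4$. This is the last restriction on $\eta$ apart from one in Lemma 4, and constants may now depend on $\eta$.

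*Step 2: its gradient.* Call a function of $(\xi,\vartheta)$ *negligible* if its gradient has mean square at most $C\varepsilon^2$. We show that $R_0-Y$ is negligible. The term $\tau^2\zeta\cdot\zeta/2$ clearly is.

Let $l_i=|(t_i,z_i)|$ and $d_i=w_i\cdot d$. Each fixed $L^m$ norm of $l_i$ is $O(\sqrt{h_i}+|d_i|)$ if $r=1$, and $O(\sqrt{h_i})$ if $r=2$. For $r=1$, note that $|d_i|\le h\sqrt k\le1$.

By (A.3), the bounds
$$|\nabla(F-zq)|\le Cl^{2r+1},\quad|\nabla(G+\partial_tq)|\le Cl^{2r-1},\quad|G|\le Cl^r,\quad|\nabla G|\le Cl^{r-1}$$
hold everywhere. Put $\Pi(b,\zeta)=\sum_iP_{h_i}(t_i,z_i)$. Since
$$\sum_iE(l_i^{4r+2}+h_i^2l_i^{4r-2})\le C\varepsilon^2,$$
the function $\sum_iF(t_i,z_i)+\operatorname{tr}\Gamma_0-\Pi(b,\zeta)$ is negligible.

The derivative of $\operatorname{tr}\log(I+\Gamma_0)-\operatorname{tr}\Gamma_0$ in $(t_i,z_i)$ is
$$-\nabla G(t_i,z_i)\,w_i^T(I+\Gamma_0)^{-1}\Gamma_0w_i.$$
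Also $|\Gamma_0w_i|^2\le C\sum_jh_{ij}^2l_j^{2r}$. The mean square gradient of this difference is therefore at most
$$C\sum_{i,j}h_ih_{ij}^2\,E(l_i^{2r-2}l_j^{2r})\le Ch^{2r}k,$$
so it is negligible too.

Next, $\Pi(b,\zeta)-\Pi(\xi,\zeta^0)$ is negligible. If $r=1$, then $t_i=t_i^0+\mu_1d_i$ and $z_i=z_i^0$. The mean square gradient is at most $C\sum_id_i^2(h+d_i^2)\le C\varepsilon^2$.

If $r=2$, the arguments of $P_{h_i}$ change by $O(h\sqrt{h_i})$, and its second derivatives are $O(h_i)$, both in every fixed $L^m$. The matrices in (A.6) differ from $I$ by $O(h)$, and the mean square gradient of $\Pi$ is $O(\sum_ih_i^3)$. The total is at most $Ch^2\sum_ih_i^3\le Ch^4k$.

Finally, (A.4) shows that, up to a constant, $\Pi(\xi,\zeta^0)-Y$ equals
$$\mu_1d\cdot\zeta^0\quad(r=1),\qquad\mu'\,\xi\cdot D\zeta^0+\mu''\,\zeta^0\cdot D\zeta^0\quad(r=2).$$
By (A.6) and (A.14), the expression $\frac12(|\xi|^2+|\vartheta|^2)-b\cdot\zeta+\frac12\zeta\cdot\zeta$ cancels this exactly if $r=1$. If $r=2$, it cancels it up to quadratic forms in $D^2$. These are negligible because $\|D^2\|_F^2\le h^4k$. Hence $R_0-Y$ is negligible.

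*Step 3: normalization.* Put $\delta=C(\Delta+\varepsilon)$ and $R^\circ=R_0-ER_0$. Step 2, (A.13) and the Gaussian Poincaré inequality give
$$E|\nabla R_0|^2\le\delta^2,\qquad E|R^\circ-Y|\le C\varepsilon.$$
Gaussian tails and a union bound give $P(\mathcal G^c)\le e^{-c/h}$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$E|e^{R^\circ}1_{\mathcal G}-1-R^\circ|\le C\delta^2.$$
By (A.7) and Lemma 2,
$$1=E\Phi_0=e^{ER_0}\{1+O(\delta^2)\}+O(e^{-c/h}).$$
Since $\delta$ is small, $e^{ER_0}=1+O(\delta^2)$. Therefore $E|\Phi_0-1-R^\circ|\le C\delta^2$, which proves the first assertion. We also obtain $Ee^{2\operatorname{Re}R_0}\le C$.

*Step 4: the weighted integral.* Let $r=2$. As a function of $(\xi,\vartheta,\alpha)$, $R_\alpha$ is even and has bounded Hessian. Hence $\operatorname{Re}(R_\alpha-R_0)$ is $C|\alpha|$-Lipschitz in $(\xi,\vartheta)$. Its expectation is an even function of $\alpha$ that vanishes at zero and has bounded Hessian, so it is at most $C|\alpha|^2$.

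Gaussian concentration gives $Ee^{2\operatorname{Re}(R_\alpha-R_0)}\le e^{C|\alpha|^2}$. By the Cauchy–Schwarz inequality, $E|\Phi_\alpha|1_{\mathcal G}\le Ce^{C|\alpha|^2}$. Lemma 2 bounds the integral over $\mathcal G^c$. $\square$

### A.5. Return to the oracle estimator

Put $\hat\psi=(\psi(e_i-w_i\cdot T))_{i\le n}$.

**Lemma 4.** *There is an event $\Omega$ of probability at least $1-Ce^{-c/h}$ on which $T$ is the unique minimizer of $\mathcal L$, $\max_i|w_i\cdot\tilde T|\le\eta/4$, and $|\hat\psi-\tilde\Psi|\le1$. Moreover, $d_{TV}(T,\tilde T)\le C\varepsilon$.*

**Proof.** Take $\eta$ so small that $\mathcal I'=\{y:[y-\eta,y+\eta]\subset\mathcal I\}$ has positive probability. Let $\Omega$ be the event that
$$\max_i|w_i\cdot\tilde T|\le\eta/4,\qquad|Z|\le n,\qquad\sum_{i:\,e_i\in\mathcal I'}w_iw_i^T\succeq\tfrac12P(e\in\mathcal I')I .$$
The first requirement fails with probability at most $e^{-c/h}$, by (A.5) and Lemma 2. The second fails with probability at most $Ce^{-cn}$. The third fails with probability at most $ke^{-c/h}$, by the matrix Chernoff inequality (Tropp (2012, Theorem 1.1)) for independent positive semidefinite summands of norm at most $h$.

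On $\Omega$, the function $\mathcal L$ is $c$-strongly convex on $\{b:\max_i|w_i\cdot b|\le\eta\}$. This set contains the ball of radius $\eta/2$ about $\tilde T$, and $\nabla\mathcal L(\tilde T)=\tau Z$. Hence $\tilde T$ uniquely minimizes $\mathcal L(b)-\tau Z\cdot b$, the minimizer $T$ is unique, and $|T-\tilde T|\le C\tau n$. By (C1), $|\hat\psi-\tilde\Psi|\le C\sqrt n(\tau n)^\nu\le1$.

For the last assertion, fix $Z$ and write $\mathbf e=(e_1,\dots,e_n)$. Let $v(\mathbf e)$ be the minimizer of $\mathcal L(b)-\tau Z\cdot b$ minus that of $\mathcal L$, provided both exist, are unique and lie within $C\tau n$ of each other. Otherwise let $v(\mathbf e)=0$.

Regression equivariance gives $v(\mathbf e+Wb)=v(\mathbf e)$. Thus the map $\mathbf e\mapsto\mathbf e+sWv(\mathbf e)$ translates each coset of the column space of $W$, and so it preserves Lebesgue measure.

Let $f_n$ be the density of $\mathbf e$. Then $\mathbf e'=\mathbf e+Wv(\mathbf e)$ has density $f_n(y-Wv(y))$. Integrating the derivative over $s\in[0,1]$ gives
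$$2d_{TV}(\mathbf e,\mathbf e')\le\int|\nabla f_n(y)\cdot Wv(y)|\,dy\le C\tau n^2\int|f'|\le Cn^{-8}\le C\varepsilon.$$
On $\Omega$ we have $T(\mathbf e')=T(\mathbf e)+v(\mathbf e)=\tilde T$. Averaging over $Z$ completes the proof. $\square$

### A.6. Proofs of the main results

We use two known facts. First, polynomials $X$ of degree at most four in a Gaussian vector satisfy $E|X|\ge c(EX^2)^{1/2}$ (Janson (1997, Chapter 5)). Second,
$$d_{TV}\{N(m,\Sigma),N(0,I)\}\asymp\min\{1,|m|+\|\Sigma-I\|_F\},\tag{A.15}$$
with absolute constants. For $m=0$, see Devroye, Mehrabian and Reddad (2018). The general case follows by testing the half-space $\{x:m\cdot x\le|m|^2\}$ and using the triangle inequality.

**Proof of Theorem 1.** Take conditional expectations given $\xi$ in Lemma 3 and use (A.13). This proves (2.4) for $\tilde U$, and Lemma 4 transfers it to $U$. Since $E|\mathcal H|\le C\Delta$, (2.5) follows.

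If $d_{TV}\{\mathcal N,N(0,I)\}$ exceeds a sufficiently large multiple of $\Delta+\varepsilon$, then (2.6) follows from (2.5) and the triangle inequality.

Otherwise, (A.15) shows that $\mathcal N=N(m,\Sigma)$ with $|m|+\|\Sigma-I\|_F\le C(\Delta+\varepsilon)$. Apply Lemma 1 to its log density ratio with respect to $N(0,I)$. The ratio equals $1+X$ up to an $L^1$ error $C(\Delta+\varepsilon)^2$, where $X$ is a polynomial of degree at most two. Since $X$ is orthogonal to $\mathcal H$,
$$E|\omega\mathcal H-X|\ge c|\omega|\Delta.$$
Together with (2.4), this proves (2.6). $\square$

**Proof of Theorem 2.** We first bound the fitted scores. Let $r=2$. Write $\alpha=\alpha'+\alpha''$, where $\alpha''$ retains the coordinates larger than $\eta/4$ in absolute value. On $\Omega$ we have $|\tilde\Psi_i|\le|\psi(e_i)|+C$. Independence and (C2) give $Ee^{2\alpha''\cdot\tilde\Psi}1_\Omega\le e^{C|\alpha|^2}$. The same bound holds if the threshold $\eta/4$ is replaced by $\eta/8$, and we make that replacement so that Lemma 3 applies to $2\alpha'$. By (A.7) and the Cauchy–Schwarz inequality,
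$$Ee^{\alpha\cdot\tilde\Psi}1_\Omega\le Ce^{C|\alpha|^2}\qquad(\alpha\in\mathbb R^n).$$
For $r=1$, Lemma 2 gives this bound with an extra factor $e^{Chk}$.

Chernoff's inequality, (C4), (C6) and Lemma 4 now give
$$P\Big(\max_{j>k}\Big|\sum_ix_{ij}\psi(y_i-\mathbf x_i^T\hat\beta^o)\Big|\ge n\lambda/2\Big)\le Ce^{-c/h}+Cpe^{-cn\lambda^2}.\tag{A.16}$$
Returning to the original scale changes only the constants.

Next, let $A$ be the set of values of $U$ for which $\|\hat\beta_I^o-\beta_{I0}\|_\infty\ge\lambda$. If $U$ were standard normal, each coordinate of $\hat\beta^o_I-\beta_{I0}$ would be normal with variance at most $C/n$. Its mean would be zero for $r=2$, and at most $C\sqrt{hk/n}\le\lambda/2$ in absolute value for $r=1$. Hence $\int_A\phi\le2ke^{-cn\lambda^2}$. By (2.4) and $|\omega\mathcal H|1_A\le1_A+\omega^2\mathcal H^2$,
$$P(U\in A)\le4ke^{-cn\lambda^2}+C(\Delta^2+\varepsilon).\tag{A.17}$$

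The remaining deterministic argument is that of Fan, Xue and Zou (2014). Work outside the events in (A.16) and (A.17), and suppose that the oracle estimator is unique. All this holds with probability at least $1-\pi_n$. By convexity, there is $\lambda'<\lambda/2$ such that, for every $b\in\mathbb R^p$,
$$\sum_i\rho(y_i-\mathbf x_i^Tb)-\sum_i\rho(y_i-\mathbf x_i^T\hat\beta^o)\ge-n\lambda'\sum_{j>k}|b_j|.\tag{A.18}$$

Since $\min_{j\le k}|\hat\beta_j^o|>a\lambda$, the penalty on the first $k$ coordinates is constant near $\hat\beta^o$. In the same neighborhood, the penalty on the other coordinates is at least $(n\lambda/2)\sum_{j>k}|b_j|$. By (A.18) and uniqueness, $\hat\beta^o$ is a strict local minimizer of (2.1).

If $\|\tilde\beta-\beta_0\|_\infty\le\lambda/2$, the weights in (2.2) vanish for $j\le k$ and are at least $\lambda/2$ for $j>k$. By (A.18), $\hat\beta^o$ is then the unique minimizer of (2.2).

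In both cases $P(\hat\beta\ne\hat\beta^o)\le\pi_n$. This gives (i), and (ii) follows from Theorem 1. $\square$

**Proof of Corollary 1.** We may assume that $h^rk$ is small. We have
$$\Delta_r^2\le h^r\sum_{i,j}h_{ij}^2=h^rk,\qquad\sum_id_i^4\le h|d|^4\le h^3k^2.$$
Thus (C3) holds and $\Delta_r+\varepsilon_r\le C(h^rk)^{1/2}$. Now combine (2.5) with (A.15), using $|d|^2\le hk$ and $\|D\|_F^2\le h^2k$. $\square$

**Proof of Corollary 2.** By Jensen's inequality and balance,
$$\Delta_2^2\ge\sum_ih_i^4\ge k^4/n^3\ge ch^3k.$$
Hence $h\le C\Delta_2^{1/2}n^{-1/4}$ and $\varepsilon_2\le C\sqrt h\,\Delta_2$. This verifies (C3), and (i) and (ii) follow from (2.5) and (2.6).

For (iii), note that
$$k^{3/2}/n\le\operatorname{tr}D/\sqrt k\le\|D\|_F\le Ck^{3/2}/n.$$
By (i), the distance from $T$ to $N\{0,(I+\mu_2D)^2\}$ tends to zero. Now apply (A.15). $\square$

**Proof of Corollary 3.** Put $m=C\sqrt{k\log n}/n$. Incoherence gives
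$$h\le C(k+\log n)/n,\qquad\Delta_r^2\le h^{r+1}k+m^rk.$$
In both cases, $h\log n$, $h^{r+1}k$ and $m^rk$ tend to zero. This settles (i).

For (ii), write $h_i=k/n+g_i$ with $|g|^2\le nm^2$. The vector $(d_i)$ is the projection of $(h_i)$ on the span of the active columns. By the assumption on the vector of ones,
$$\sum_id_i^4\le8k^4/n^3+8(nm^2)^2\to0.$$
Hence $\varepsilon_1\to0$, and (2.5) applies. $\square$
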